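# Fine-Tuning a Deep Network Probes All of Its Layers and Distorts Features Through Its Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar et al. (2022) proved that fine-tuning a two-layer linear network distorts good pretrained features and loses to linear probing out-of-distribution (OOD). They left open the case of nonlinear activations, and an upper bound for linear probing then fine-tuning (LP-FT) with imperfect features. We address both for wide networks of any fixed depth, with smooth activations and arbitrary pretrained weights of bounded operator norm, on concentrated inputs and a randomly oriented task.

Our main theorem describes the fine-tuning trajectory up to a time that grows with the width. The fine-tuned network computes a linear function of the *frozen* activations of all its layers, and the coefficients follow an explicit nonconvex flow. This proves a version of a conjecture of Evci et al. (2022). The coefficients also depend on the test distribution, through the averages of the activation derivatives (the "gates").

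With good features, LP-FT reaches the in-distribution (ID) error of the best probe on all layers, and its OOD error is of the order of the squared feature error. Fine-tuning from a zero or random head, with a small enough backbone learning rate, reaches the same ID error but incurs an additional OOD error, which we compute. The cause differs from the linear case. Shifts outside the ID subspace can be harmless, while shifts that only shrink the input covariance can make fine-tuning arbitrarily worse than predicting a constant.

## 1 Introduction

A pretrained network can be adapted by training a new head on frozen features (linear probing, LP) or by training all of its weights (fine-tuning, FT). Kumar et al. (2022) found a consistent pattern across ten distribution shifts. FT tends to win ID, LP tends to win OOD, and running LP before FT does well on both.

Their explanation concerns the model $v^\top Bx$. Gradients change $B$ only on the span of the training data, and a conservation law forces $B$ to change whenever the head $v$ does. The head therefore ends up matched to features that have moved ID and have not moved elsewhere. Their guarantee for LP-FT assumes perfect features, in which case its second stage does nothing. The experiments, however, use deep nonlinear networks with imperfect features.

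What does fine-tuning compute in such a network, and does it fail OOD for the same reason? We prove that it computes a linear probe on the concatenation of all pretrained layers (Theorem 3.3). Weight updates route lower-layer activations to the output, and the strength of each route is set by the *average* gates along it. This gives the following picture, where $\epsilon$ is the feature error and $\lambda$ is the relative learning rate of the backbone. We take $\epsilon\ll\lambda\ll1$ and a shift whose distortion coefficient (Definition 3.5) is bounded away from zero.

| Method | ID error | OOD error |
|---|---|---|
| LP | best probe on the last layer | $O(\epsilon^2)$ |
| FT | best probe on all layers | $\Theta(\lambda^2)$ |
| LP-FT | best probe on all layers | $O(\epsilon^2)$ |

**Technical challenges.** Pretrained weights are not independent random variables, so tools for random networks do not apply. Linearizing in the parameters also fails: at a zero head it predicts that the backbone never moves. General activations have no balancedness invariant. We use a symmetry instead. Negating the task and the initial head negates every backpropagated signal and leaves the weight updates unchanged. Together with concentration of measure, this shows that these signals stay spread over all units, whatever the pretrained weights are.

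**Algorithmic implications.** While the head is still wrong, FT opens routes that it must later cancel. It cancels them for the ID gates, and they reopen when the gates shift. LP-FT starts with a good head and avoids this. The leading distortion term also vanishes when the last-layer features are white.

## 2 Setup

**Models.** The pretrained network has $N$ hidden layers of width $k$:
$$h_0=x\in\mathbb R^d,\qquad z_l=W_lh_{l-1},\qquad h_l=\sigma_l(z_l)\quad(1\le l\le N).$$
Each $\sigma_l$ applies a $C^2$ function to each coordinate. The functions may differ between units, so frozen biases are included. We write $H=(h_0,\dots,h_N)$ and $z=(z_1,\dots,z_N)$.

The trainable parameters are $\theta=(v,\Delta_1,\dots,\Delta_N)$. A superscript $\theta$ marks quantities computed with weights $W_l+\Delta_l$, and $f_\theta=v^\top h_N^\theta$. We use $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm.

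**Task and evaluation.** Labels are $y=v_\star^\top g_\star(x)$, where $g_\star:\mathbb R^d\to\mathbb R^k$ is an ideal feature map. For $P\in\{P_{\rm id},P_{\rm ood}\}$ let $\|\phi\|_P^2=\operatorname{Var}_P\phi$, and set
$$L_{\rm id}(\theta)=\|f_\theta-y\|_{\rm id}^2,\qquad L_{\rm ood}(\theta)=\|f_\theta-y\|_{\rm ood}^2 .$$
These are squared errors after the best intercept for each distribution. Lower bounds on them also bound the plain squared error. The two notions agree when the activations and $g_\star$ are odd and the inputs are symmetric. The *feature error* $\epsilon$ is defined by
$$\epsilon^2=\max_P\|\operatorname{Cov}_P(g_\star-h_N)\|.$$

**Training methods.** With $\mathcal L=L_{\rm id}/2$, fine-tuning is the flow
$$\dot v=-\nabla_v\mathcal L,\qquad \dot\Delta=-\lambda\nabla_\Delta\mathcal L,\qquad v(0)=v_0,\quad\Delta(0)=0. \tag{2.1}$$
Using one learning rate for all layers, with labels and initial head multiplied by $\sqrt\lambda$, gives the same flow after rescaling $v$. FT starts from a zero or random head. LP-FT starts from the least-squares head $v_{\rm lp}$ on $h_N$.

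We also consider *one-pass SGD* on $[0,T]$. It takes $n$ steps of size $T/n$, with the same relative rate $\lambda$. Each step uses the loss $\frac14(f_\theta(x)-y-f_\theta(x')+y')^2$ on a fresh pair of ID examples, which has mean $\mathcal L$.

## 3 Theory: fine-tuning is a linear probe on all layers

Section 3.1 gives the setting and Section 3.2 the main theorem. Section 3.3 compares FT with LP, and Section 3.4 treats LP-FT. All proofs are in Appendix A.

### 3.1 Wide nonlinear setting

**Assumption 3.1.** For a constant $K\ge2$:

1. $\|W_l\|\le K$, all activations have $|\sigma'|,|\sigma''|\le K$, the map $g_\star$ is $K$-Lipschitz, and $0<\lambda\le K$.
2. Both distributions satisfy the Poincaré inequality $\operatorname{Var}_P\phi\le K\,\mathbb E_P|\nabla\phi|^2$, and $\mathbb E_P|H|^2\le Kk$.
3. Under $P_{\rm id}$, the layers $h_0,\dots,h_{N-1}$ have mean zero.
4. $v_\star$ and $\omega$ are independent and uniform on the unit sphere. The initial head is $v_0=Av_\star+s_0\omega$, for fixed $A,s_0$ with $\|A\|\le K$ and $0\le s_0\le K$.

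The weights are deterministic and may depend on both distributions in any way. Condition 2 allows Lipschitz images of Gaussians, including distributions on subspaces and curved manifolds. Condition 3 is automatic for odd activations and symmetric inputs. For activations such as GELU, it holds in the parametrization that subtracts each layer's ID mean and compensates in the next bias. Condition 4 covers FT ($A=0$) and LP-FT, since $v_{\rm lp}$ is linear in $v_\star$.

Throughout, $o(1)$ refers to $k\to\infty$ with $K,N,\lambda$ fixed, uniformly over networks and distributions. "With high probability" means with probability $1-o(1)$.

### 3.2 Fine-tuning probes all layers

#### 3.2.1 Key intuitions

*1. A weight update acts through the average gates.* Take one hidden layer and an update $\Delta=\beta p^\top$. If the entries of $v$ and $\beta$ are of order $k^{-1/2}$, the output changes by about
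$$\Big(\sum_jv_j\beta_j\sigma'(z_j(x))\Big)\,p^\top x .$$
The bracket is an average over $k$ units, so it barely depends on $x$. The update therefore adds a linear function of the layer below. In a deep network, every layer becomes available in this way.

*2. Updates that cancel ID need not cancel OOD.* The bracket does depend on the distribution of $x$. With perfect features, FT ends with no net linear term ID. This means $\Delta^\top\mathbb E_{\rm id}[\operatorname{diag}\sigma']\,v_\star=0$, which does not force $\Delta=0$. Under different average gates, the leftover update reaches the output.

#### 3.2.2 General result on the fine-tuning trajectory

Regard $\Delta$ as the block matrix sending $H$ to $(\Delta_1h_0,\dots,\Delta_Nh_{N-1})$, and let $\iota v=(0,\dots,0,v)$. Let $J(x)$ be the Jacobian of $H$ with respect to additive perturbations of $z$ in the *pretrained* network. Its $(j,l)$ block is $\partial h_j/\partial z_l$.

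**Definition 3.2 (reduced flow).** The *mean gate matrix* is $M_P=\mathbb E_PJ(x)$. Put
$$R_P=(I-M_P\Delta)^{-1}=\sum_{i=0}^N(M_P\Delta)^i,\qquad c_P=R_P^\top\iota v .$$
The *reduced flow* $\bar\theta(t)$ is (2.1) with $\mathcal L$ replaced by $\bar{\mathcal L}=\frac12\|c_{\rm id}^\top H-y\|_{\rm id}^2$. We write $c_P(t)$ for $c_P$ evaluated at $\bar\theta(t)$.

Since $dR_P=R_PM_P(d\Delta)R_P$, the reduced flow is
$$\dot v=p_N,\qquad\dot\Delta_l=\lambda\,\beta_l\,p_{l-1}^\top, \tag{3.1}$$
where subscripts denote blocks and
$$\rho=\operatorname{Cov}_{\rm id}(H,\,y-c_{\rm id}^\top H),\qquad p=R_{\rm id}\rho,\qquad\beta=M_{\rm id}^\top c_{\rm id}.$$

**Theorem 3.3.** *There is $\alpha>0$, depending only on $N$, such that the following holds with $T=(\log k)^\alpha$. Under Assumption 3.1, for every $\eta>0$ and both $P\in\{P_{\rm id},P_{\rm ood}\}$, with high probability*
$$\sup_{t\le T}\big\|f_{\theta(t)}-c_P(t)^\top H\big\|_P\le k^{-1/2+\eta}.$$
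*For one-pass SGD with $n\ge k^{1+3\eta}$, the same holds at all iterates with an additional error $k^\eta\sqrt{k/n}$.*

**Proof sketch.** The vectors $v,\beta,p$ are odd Lipschitz functions of $(v_\star,\omega)$. They therefore have small coordinates in every fixed basis, also after passing through the pretrained Jacobians. This makes the backpropagated signal nearly constant in $x$. The Poincaré inequality then shows that, along $\bar\theta(t)$, the true gradient is close to the reduced gradient in Frobenius norm. The loss has a dimension-free smoothness constant, so the two trajectories stay together.

**Interpretation.** The theorem places no condition on $\epsilon$ and does not require $\lambda$ to be small. Let $f_{\rm all}$ be the ID least-squares predictor on $H$, with error $L_{\rm all}$. Up to time $T$, fine-tuning cannot beat $L_{\rm all}$ by more than $o(1)$. The SGD statement needs little more than $k$ samples, whereas each hidden-to-hidden layer has $k^2$ weights.

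The limit is not a kernel method: $c_P$ is a polynomial of degree up to $N+1$ in $\theta$, and $\Delta$ moves by order one. For $N=1$ and the identity activation, (3.1) is exactly the population version of the flow in Kumar et al. (2022).

### 3.3 Linear probing vs. fine-tuning

Let $\Sigma_P=\operatorname{Cov}_P(H)$, $\Gamma=\operatorname{Cov}_{\rm id}(h_N)$ and $G_l^P=\mathbb E_P[\partial h_N/\partial z_l]$.

**Assumption 3.4 (non-degeneracy).** $P_{\rm id}$ is supported on a subspace $S$, possibly all of $\mathbb R^d$, and $\Sigma_{\rm id}\succeq I/K$ on $V=S\times(\mathbb R^k)^N$. Also $|G_l^{\rm id}|^2\ge k/K$ for every $l$.

The first part says that no layer is linearly redundant given the others. It fails for linear networks, and Proposition 3.7 verifies it for several nonlinear ones.

**Definition 3.5 (distortion coefficient).** Let $E_l=G_l^{\rm ood}-\kappa_lG_l^{\rm id}$, where the scalar $\kappa_l$ makes $E_l$ Frobenius-orthogonal to $G_l^{\rm id}$. Put
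$$\varphi_l(t)=\frac1k\operatorname{tr}\big(E_l(G_l^{\rm id})^\top e^{-\Gamma t}\big),\qquad Q_{l-1}=\int_0^\infty\varphi_l(t)\operatorname{Cov}_{\rm id}(h_{l-1},h_N)\,e^{-\Gamma t}\,dt .$$
Stack $Q=(Q_0;\dots;Q_{N-1};0)$ and define $\mathcal D\ge0$ by $\mathcal D^2=\frac1k\operatorname{tr}(Q^\top\Sigma_{\rm ood}Q)$.

The coefficient depends only on the pretrained network and the two input distributions.

**Theorem 3.6.** *There are $\lambda_0,\epsilon_0,C>0$, depending only on $K,N$, with the following property. Suppose Assumptions 3.1 and 3.4 hold, $A=0$, $\lambda\le\lambda_0$ and $\epsilon\le\epsilon_0$. Then with high probability $\|f_{\theta(T)}-f_{\rm all}\|_{\rm id}=o(1)$, and for all $t\le T$,*
$$\Big|\sqrt{L_{\rm ood}(\theta(t))}-\lambda\sqrt{1+s_0^2}\;\mathcal D\Big|\le C\Big(\sqrt{L_{\rm id}(\theta(t))}+\epsilon+\lambda^2\Big)+o(1). \tag{3.2}$$
*If $\epsilon=0$, then for each $\eta>0$, (3.2) holds with high probability for all $t\le k^{1-\eta}$.*

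**ID comparison.** FT attains $L_{\rm all}$, which is at most the error of LP, itself at most $\epsilon^2$. The first inequality is strict unless the residual of LP is uncorrelated with every lower layer.

**OOD comparison.** LP has OOD error $O(\epsilon^2)$. If $\mathcal D$ is bounded below and $\epsilon\ll\lambda\ll1$, FT ends with OOD error about $(1+s_0^2)\lambda^2\mathcal D^2$. Early stopping does not resolve the tradeoff, since no iterate has both errors much smaller than $\lambda^2$.

**When distortion occurs.** We have $\mathcal D=0$ if the shift only rescales the mean gates of each layer, or if $\Gamma$ is a multiple of the identity. So distortion of this order needs an uneven change in the gates, and a head that learns different directions at different speeds. It does not need inputs outside the ID subspace.

**Proposition 3.7.** *Let the features be perfect, $g_\star=h_N$. In each case below, LP and LP-FT have zero error ID and OOD.*

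*(a) Distortion at every depth. Let $d=k$ be even, $W_l=I$ and $\sigma=\tanh$. Let $P_{\rm ood}=\mathcal N(0,I)$, and let $P_{\rm id}$ double the standard deviation of half the coordinates. For every $N$, Assumptions 3.1 and 3.4 hold, and $\mathcal D$ is a positive constant independent of $k$.*

*(b) Unbounded distortion. For every $B$ there are a rate $\lambda$ and one-hidden-layer tanh networks of every even width with the following property. Let $P_{\rm id}=\mathcal N(0,I_k)$, and let $P_{\rm ood}$ set half the coordinates to zero. Then $\operatorname{Var}_{\rm ood}y\le1$, while with high probability FT from a zero head has $L_{\rm id}(\theta(T))=o(1)$ and $L_{\rm ood}(\theta(T))\ge B$.*

*(c) Harmless subspace shifts. Let $N=1$ and $d=O(k)$. Let $\sigma$ be a fixed increasing, non-affine activation with bounded $\sigma',\sigma''$, and let $W_1$ have orthonormal rows. Let $P_{\rm id}=\mathcal N(0,\Pi_S)$ and $P_{\rm ood}=\mathcal N(0,I)$. Suppose $W_1\Pi_SW_1^\top\succeq\gamma I$ for a fixed $\gamma>0$, and the row norms of $W_1\Pi_S$ differ by at most $k^{-1/4}$. Then Assumption 3.4 holds. For every $\lambda$ and initial head allowed by Assumption 3.1, with high probability*
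$$L_{\rm ood}(\theta(t))\le C\,L_{\rm id}(\theta(t))+o(1)\qquad\text{for all }t\le T .$$
*In particular, for $A=0$ and $\lambda\le\lambda_0$ both errors are $o(1)$ at time $T$.*

In (a) and (b), the OOD input covariance is dominated by the ID one. A linear model of a linear target would have $L_{\rm ood}\le L_{\rm id}$.

Part (c) is the setting of Kumar et al. with an activation inserted. Its conditions hold with high probability for a uniformly random $S$ of dimension $2k$ in $\mathbb R^{4k}$. With the identity activation and a zero head, their argument keeps the OOD error bounded away from zero on the same data. Indeed, balancedness gives $|(W_1+\Delta_1)^\top v|^2=|v|^2+\lambda|v|^4$, while small OOD error needs both this quantity and $|v|$ to be near one.

### 3.4 Linear probing then fine-tuning with imperfect features

**Theorem 3.8.** *There are $\epsilon_0,C>0$, depending only on $K,N$, with the following property. Suppose Assumptions 3.1 and 3.4 hold, $v_0=v_{\rm lp}$ and $\epsilon\le\epsilon_0$. For every $\lambda\le K$, with high probability, for all $t\le T$,*
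$$L_{\rm id}(\theta(t))\le L_{\rm all}+\epsilon^2e^{-\lambda t/C}+o(1),\qquad L_{\rm ood}(\theta(t))\le C\epsilon^2+o(1).$$

By Theorem 3.3, no fine-tuning run in our setting reaches a lower ID error by time $T$. The order $\epsilon^2$ cannot be improved in general by any method. To see this, let $P_{\rm ood}=\mathcal N(0,I)$ and let $U$ have $k$ orthonormal rows in $S^\perp$. The maps $g_\star=h_N\pm\epsilon Ux$ produce identical ID data, and their labels are $2\epsilon$ apart OOD.

## 4 Related work and discussion

**Theory of fine-tuning.** Trajectory analyses largely concern linear or diagonal networks (Shachaf et al., 2021; Kumar et al., 2022; Lee et al., 2023; Tahir et al., 2024; Anguita et al., 2026) or the kernel regime (Malladi et al., 2023; Tomihari and Sato, 2024). Lauditi et al. (2025) study transfer in infinite-width feature-learning networks. Boursier and Flammarion (2026) prove that two-timescale fine-tuning learns one new neuron in a two-layer ReLU network with orthogonal features. Their new neuron starts at vanishing scale and changes direction substantially, whereas every unit in our regime moves little.

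**Intermediate layers.** The idea that fine-tuning exposes existing lower-layer features is due to Evci et al. (2022). They support it with experiments and with a first-order expansion, whose coefficients they suppose to be insensitive to the input. Theorem 3.3 proves this insensitivity in our setting, without linearizing. It also identifies the coefficients and shows that they depend on the input distribution.

**Linear behavior of wide networks.** Hu et al. (2020) show that a randomly initialized two-layer network first trains like a linear model with an averaged gate. Fan and Wang (2020) relate the tangent kernel of a random deep network to the kernels of its layers. Ba et al. (2022) show that the first gradient step is nearly rank one. These works use random weights. Our proof also borrows three ideas: controlling curvature by sup-norms of backpropagated vectors (Liu et al., 2020), applying the Poincaré inequality to gradients (Chatterjee, 2009), and replacing independence by concentration (Louart et al., 2018).

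## 5 Conclusion

In the wide networks studied here, fine-tuning gains ID by reading every pretrained layer. It loses OOD because it reads them through gates that the shift can change. LP-FT keeps the gain and avoids the loss.

The results have limits. They assume smooth activations, scalar squared loss, a randomly oriented task and concentrated inputs, which excludes ReLU and well-separated clusters. The formula in Theorem 3.6 needs small $\lambda$. The time horizon is a power of $\log k$ in general, and $k^{1-\eta}$ for perfect features with small $\lambda$. We make no claim about later times, when individual units may learn new features.

## A Proofs for Section 3

### A.1 Preliminaries on notation and concentration

**Block matrices.** Let $W$ be the block matrix of pretrained weights, shaped like $\Delta$. Let $D(x)$ multiply a vector shaped like $z$ by the pretrained gates $\sigma'(z(x))$ and prepend a zero input block. Define $D^\theta$ in the same way at parameters $\theta$. Products such as $DW$, $WD$, $D^\theta(W+\Delta)$ and $M_P\Delta$ are strictly block triangular. Hence every inverse $(I-\cdot)^{-1}$ below is a polynomial of degree at most $N$. The chain rule gives
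$$J=(I-DW)^{-1}D=D(I-WD)^{-1},\qquad dJ=(I-DW)^{-1}(dD)(I-WD)^{-1}. \tag{A.1}$$

**Concentration.** We use three standard facts. For the first two, see Ledoux (2001).

- **(F1)** Under a Poincaré inequality, Lipschitz functions have all moments, and $\|\phi-\mathbb E\phi\|_{L^q}\le C_{q,K}\|\,|\nabla\phi|\,\|_{L^q}$ for $q=2,4,8,\dots$. The step from $q$ to $2q$ applies the inequality to $(\phi-\mathbb E\phi)^q$.
- **(F2)** A $\Lambda$-Lipschitz function $\phi$ of $(v_\star,\omega)$ satisfies $\|\phi-\mathbb E\phi\|_{L^q}\le C_q\Lambda/\sqrt k$.
- **(F3)** Put $[Y]_q=\sup_{|u|=1}\|u^\top Y\|_{L^q(P)}$. For a matrix $\xi$ and $q\ge2$, we have $\|\,|\xi Y|\,\|_{L^q(P)}\le|\xi|\,[Y]_q$. This is Minkowski's inequality in $L^{q/2}$, applied to the rows.

### A.2 The reduction theorem

In this subsection, $C$ may depend on $K$, $N$ and the order of a moment. It may also depend polynomially on $T\ge1$ and on the radius of the parameter ball. It does not otherwise depend on $k$ or $d$.

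**Lemma A.1 (smoothness).** *On a ball of parameters, the maps $\theta\mapsto f_\theta-y$ and $\theta\mapsto c_{\rm id}^\top H-y$, and their first two derivatives, are bounded by $C$ in $\|\cdot\|_{\rm id}$. Hence $\nabla\mathcal L$ and $\nabla\bar{\mathcal L}$ are $C$-Lipschitz there.*

*Proof.* The activations $H^\theta$ are $C$-Lipschitz in $x$, so $\|\operatorname{Cov}_PH^\theta\|\le C$. This settles the second map, because $c_{\rm id}$ is a polynomial in $\theta$ and $\|M_{\rm id}\|\le C$.

Induction over the layers gives
$$|H^{\theta'}-H^\theta|+|z^{\theta'}-z^\theta|\le C\,|(\Delta'-\Delta)H^\theta| . \tag{A.2}$$
Let $\xi$ be shaped like $\Delta$. Then $\xi H$ involves only layers that are centered ID. By (F1), (F3) and (A.2),
$$\big\|\,|\xi H^\theta|\,\big\|_{L^4(P_{\rm id})}\le C|\xi| . \tag{A.3}$$

Let $\partial$ be the derivative along a unit direction $(u,\xi)$. Then
$$\partial z^\theta=\xi H^\theta+(W+\Delta)\partial H^\theta,\qquad\partial H^\theta=D^\theta\partial z^\theta,$$
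$$\partial^2z^\theta=2\xi\,\partial H^\theta+(W+\Delta)\partial^2H^\theta,\qquad\partial^2H^\theta=D^\theta\partial^2z^\theta+\sigma''\odot\partial z^\theta\odot\partial z^\theta .$$
So $|\partial H^\theta|\le C|\xi H^\theta|$ and $|\partial^2H^\theta|\le C(|\xi H^\theta|+|\xi H^\theta|^2)$. By (A.3), both are bounded in $L^2$. The claim follows from $\partial f_\theta=u^\top h_N^\theta+v^\top\partial h_N^\theta$ and $\partial^2f_\theta=2u^\top\partial h_N^\theta+v^\top\partial^2h_N^\theta$. ∎

The loss decreases at rate at least $|\dot\theta|^2/K$. By Cauchy–Schwarz,
$$|\theta(t)-\theta(t')|^2\le K(t-t')\,\mathcal L(\theta(t'))\qquad(t\ge t'), \tag{A.4}$$
and the same holds for the reduced flow. Both flows therefore stay in a ball of radius $O(\sqrt T)$. The Grönwall factors on this ball are at most $\exp(O(T^m))$ for some $m$ depending only on $N$. We fix $\alpha<1/m$, so these factors are $k^{o(1)}$.

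Let $\delta=k^{-1/2}$. We write $X\prec a$ if $\|X\|_{L^q}\le C_{q,\eta}k^\eta a$ for all $q<\infty$ and $\eta>0$, uniformly over times in $[0,T]$. The norm is over $(v_\star,\omega)$ and an independent $x\sim P$. This relation is preserved by products, time integrals, and taking $L^q$ norms in $x$ alone.

**Lemma A.2 (signals are spread out).** *Let $u$ be one of $v(t),\beta_l(t),p_l(t)$ along the reduced flow. Let $F(x)$ be a matrix that depends only on $x$, with at most $Nk$ rows and $\|F\|\le C$. Then $\|Fu\|_\infty\prec\delta$. Also $|p_l(t)^\top h_l|\prec1$.*

*Proof.* Negating $(v_\star,\omega)$ sends a solution $(v,\Delta)$ of (3.1) to $(-v,\Delta)$, and it negates $\beta$ and $p$. So $u$ has mean zero. The reduced vector field is $C$-Lipschitz jointly in $(\theta,v_\star)$. By Grönwall's inequality, $u$ is $k^{o(1)}$-Lipschitz in $(v_\star,\omega)$.

By (F2), $\|w^\top u\|_{L^q}\le k^{o(1)}\delta|w|$ for every fixed vector $w$. Apply this to the rows of $F(x)$ and sum the $q$-th moments. The sum costs a factor $(Nk)^{1/q}$, which is harmless for large $q$. For the last claim take $w=h_l(x)$, and note that $|H|\prec\sqrt k$ by (F1). ∎

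In the next three lemmas, $\theta=(v,\Delta)$ denotes the *reduced* trajectory $\bar\theta(t)$. Thus
$$\Delta_l=\lambda\int_0^t\beta_l(s)\,p_{l-1}(s)^\top ds. \tag{A.5}$$

**Lemma A.3 (forward pass).** *Under either distribution, $\|z^\theta-z\|_\infty\prec\delta$ and $[H^\theta-R_PH]_2\prec\delta$.*

*Proof.* **Step 1: the form of $\Delta H^\theta$.** By (A.5) and Lemma A.2, $|\Delta H|\prec1$. Put $\zeta=z^\theta-z$. By (A.2), $|\zeta|+|H^\theta-H|\prec1$. Let $\beta^{(l)}$ be $\beta$ with all blocks except the $l$-th set to zero. Then
$$\Delta H^\theta=\lambda\sum_l\int_0^t\big(p_{l-1}(s)^\top h_{l-1}^\theta\big)\,\beta^{(l)}(s)\,ds, \tag{A.6}$$
and the scalar coefficients are $\prec1$.

**Step 2: each unit moves little.** Write $H^\theta-H=D\zeta+\chi$. By Taylor's theorem, $\chi_0=0$ and $|\chi_l|\le K\|\zeta_l\|_\infty|\zeta_l|$. Since $\zeta=W(H^\theta-H)+\Delta H^\theta$,
$$\zeta=(I-WD)^{-1}\Delta H^\theta+(I-WD)^{-1}W\chi .$$
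The first term has sup-norm $\prec\delta$ by (A.6) and Lemma A.2. Block $l$ of the second has norm at most $C\sum_{j<l}|\chi_j|$. Induction on $l$ gives $\|\zeta\|_\infty\prec\delta$ and $|\chi|\prec\delta$.

**Step 3: averaging the gates.** By (A.1), for every unit vector $u$,
$$\big|\nabla_x\big(u^\top J\beta^{(l)}\big)\big|\le C\,\|(I-WD)^{-1}\beta^{(l)}\|_\infty .$$
The right side does not depend on $u$ and is $\prec\delta$. By (F1), $[(J-M_P)\beta^{(l)}]_4\prec\delta$. Hölder's inequality in (A.6) then gives $[(J-M_P)\Delta H^\theta]_2\prec\delta$.

The identities in Step 2 imply $H^\theta-H=J\Delta H^\theta+(I-DW)^{-1}\chi$. Therefore
$$(I-M_P\Delta)H^\theta=H+(J-M_P)\Delta H^\theta+(I-DW)^{-1}\chi .$$
Multiplying by $R_P$ finishes the proof. ∎

Let $a=(\partial f_\theta/\partial h_l)_l$ and $b=(\partial f_\theta/\partial z_l)_l$ be the backpropagated vectors. They satisfy
$$a=\iota v+(W+\Delta)^\top b,\qquad b=(D^\theta)^\top a,\qquad|a|,|b|\le C .$$
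The input block $a_0$ equals $\nabla_xf_\theta$. We take $\|a\|_\infty$ over the hidden coordinates only.

**Lemma A.4 (backward pass).** *Under either distribution, $\|\nabla_xb\|\prec\delta$. There is also $\Lambda(t)\prec1$ such that*
$$\|f_{\theta'}-f_\theta\|_P\le\Lambda(t)\,|\theta'-\theta| \tag{A.7}$$
*for all $\theta'$ in the ball. Under $P_{\rm id}$, $|\mathbb Eb-\beta|\prec\delta$.*

*Proof.* By Lemma A.3, $b=D^\top a+e$ with $|e|\prec\delta$. So
$$a=(I-W^\top D^\top)^{-1}\big(\iota v+\Delta^\top b+W^\top e\big). \tag{A.8}$$
By (A.5), $\Delta^\top b$ is a sum of integrals of the vectors $p_{l-1}(s)$, with coefficients bounded by $C$. Lemma A.2 gives $\|a\|_\infty\prec\delta$.

Let primes refer to another parameter $\theta'$ and input $x'$. Then
$$a-a'=\iota(v-v')+(\Delta-\Delta')^\top b+(W+\Delta')^\top(b-b'),$$
$$b-b'=\big(D^\theta(x)-D^{\theta'}(x')\big)^\top a+D^{\theta'}(x')^\top(a-a').$$
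Solving this triangular system gives
$$|a-a'|+|b-b'|\le C\big(|\theta-\theta'|+\|a\|_\infty\,|z^\theta(x)-z^{\theta'}(x')|\big).$$
Taking $\theta'=\theta$ and $x'\to x$ shows that $\|\nabla_xb\|\prec\delta$.

Next take $x'=x$. By (A.2), $|\nabla_x(f_{\theta'}-f_\theta)|\le C(1+\|a\|_\infty|H|)\,|\theta'-\theta|$. The Poincaré inequality gives (A.7) with
$$\Lambda=C\big(1+\big\|\,\|a\|_\infty|H|\,\big\|_{L^2(P)}\big)\prec1 .$$

Finally, work under $P_{\rm id}$. By (F1), $[b-\mathbb Eb]_2\prec\delta$. By (F3), $\Delta^\top(b-\mathbb Eb)$ has $L^2$ norm $\prec\delta$. By (A.8) and (A.1), $b$ differs from $J^\top(\iota v+\Delta^\top b)$ by $\prec\delta$. Taking means,
$$\big|\mathbb Eb-M_{\rm id}^\top(\iota v+\Delta^\top\mathbb Eb)\big|\prec\delta .$$
Since $c_{\rm id}=\iota v+\Delta^\top\beta$, we have $\beta=M_{\rm id}^\top(\iota v+\Delta^\top\beta)$ exactly. The matrix $I-M_{\rm id}^\top\Delta^\top$ has inverse of norm at most $C$, so $|\mathbb Eb-\beta|\prec\delta$. ∎

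**Lemma A.5 (gradients agree).** $|\nabla\mathcal L(\theta)-\nabla\bar{\mathcal L}(\theta)|\prec\delta$.

*Proof.* Expectations here are over $P_{\rm id}$. Let $r$ and $\bar r$ be $y-f_\theta$ and $y-c_{\rm id}^\top H$ with their means removed. Then
$$-\nabla_v\mathcal L=\mathbb E[r\,h_N^\theta],\qquad-\nabla_{\Delta_l}\mathcal L=\mathbb E\big[r\,b_l(h_{l-1}^\theta)^\top\big].$$
Lemma A.3 gives $\|r-\bar r\|_{L^2}\prec\delta$. It follows that
$$\mathbb E[rH^\theta]-p=\mathbb E\big[r(H^\theta-R_{\rm id}H)\big]+R_{\rm id}\,\mathbb E\big[(r-\bar r)(H-\mathbb EH)\big]$$
has norm $\prec\delta$. This handles $\nabla_v$. Together with $|\mathbb Eb-\beta|\prec\delta$, it also handles the contribution of $\mathbb Eb$ to $\nabla_\Delta$.

It remains to bound the contribution of $\tilde b=b-\mathbb Eb$. Test it against any $\xi$ shaped like $\Delta$ with $|\xi|=1$. Because $r$ is centered, Cauchy–Schwarz and the Poincaré inequality give
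$$\big|\mathbb E[r\,\tilde b^\top\xi H^\theta]\big|\le C\|\tilde b^\top\xi H^\theta\|_{\rm id}\le C\,\big\|\,\|\nabla_xb\|\,\big\|_{L^4}\big\|\,|\xi H^\theta|\,\big\|_{L^4}+C\big\|\,|\xi^\top\tilde b|\,\big\|_{L^2}.$$
By (A.3) and (F3), this is at most $C\|\,\|\nabla_xb\|\,\|_{L^4}+C[\tilde b]_2$. That bound does not depend on $\xi$ and is $\prec\delta$. ∎

**Proof of Theorem 3.3.** We again write $\theta(t)$ for the true flow. By Lemmas A.1 and A.5 and Grönwall's inequality,
$$\sup_{t\le T}|\theta(t)-\bar\theta(t)|\le k^{o(1)}\int_0^T\big|\nabla\mathcal L(\bar\theta)-\nabla\bar{\mathcal L}(\bar\theta)\big|\,dt\prec\delta .$$
By (A.7),
$$\|f_{\theta(t)}-c_P(t)^\top H\|_P\le\Lambda(t)\,|\theta(t)-\bar\theta(t)|+\|f_{\bar\theta(t)}-c_P(t)^\top H\|_P .$$
The last term is $\prec\delta$ by Lemma A.3. Both that term and $\Lambda(t)$ are Lipschitz in $t$, with a deterministic constant polynomial in $k$. Markov's inequality with a high moment, and a union bound over a polynomially fine grid, make the bounds uniform in $t$.

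For SGD, stop the iterates when they first move more than distance one from the flow. Until then $|\nabla_\theta f_\theta|\le C|H|$, so by (F1) a stochastic gradient has second moment at most $Ck$. The accumulated gradient noise is a martingale. By Doob's inequality, its maximum has second moment at most $Ck/n$. The accumulated discretization error is at most $C/n$.

By the discrete Grönwall inequality, with high probability the stopped iterates stay within $k^{\eta/2}\sqrt{k/n}=o(1)$ of the flow. Hence they are never stopped, and (A.7) applies as before. ∎

### A.3 Convergence of the reduced flow, and LP-FT

In this subsection and the next, we study the reduced flow for all $t\ge0$ under Assumption 3.4. Constants depend only on $K$ and $N$. We work on the event
$$\Omega=\big\{\,|(G_l^{\rm id})^\top v_\star|^2\ge1/(2K)\text{ for all }l\,\big\},$$
which has high probability by (F2).

Since $p_0=\rho_0\in S$, the rows of $\Delta_1$ stay in $S$, and so $c_{\rm id}\in V$. Let $c^\circ\in V$ be the coefficient vector of $f_{\rm all}$. Put
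$$\mathcal E=\tfrac12(c_{\rm id}-c^\circ)^\top\Sigma_{\rm id}(c_{\rm id}-c^\circ).$$
Then $2\bar{\mathcal L}=L_{\rm all}+2\mathcal E$ and $\rho=\Sigma_{\rm id}(c^\circ-c_{\rm id})$. The quantities $\sqrt{\mathcal E}$, $|\rho|$ and $|c_{\rm id}-c^\circ|$ agree up to constants.

Projecting $y-v_\star^\top h_N$ onto the span of $H$ shows that $|c^\circ-\iota v_\star|\le C\epsilon$. Because $\mathcal E$ is nonincreasing, $c_{\rm id}$, $\beta$ and $\rho$ stay bounded. So does $v$, which is the last block of $c_{\rm id}$.

The next lemma is a Łojasiewicz-type bound on the length of the path.

**Lemma A.6.** *Suppose $|\Delta(t_0)|\le1$, and that $\epsilon$ and $\mathcal E(t_0)$ are below a small constant. Then for $t\ge t_0$,*
$$\mathcal E(t)\le\mathcal E(t_0)\,e^{-\lambda(t-t_0)/C},\qquad|\Delta(t)-\Delta(t_0)|+\lambda\int_{t_0}^t|p|\le C\sqrt{\mathcal E(t_0)} .$$

*Proof.* For $t\ge t_0$ we have $|\beta_l-(G_l^{\rm id})^\top v_\star|\le C(\sqrt{\mathcal E(t_0)}+\epsilon)$, so $|\beta_l|\ge1/C$. By (3.1),
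$$-\dot{\mathcal E}=|p_N|^2+\lambda\sum_l|\beta_l|^2|p_{l-1}|^2\ge\lambda|p|^2/C .$$
While $|\Delta|\le2$, the identity $\rho=(I-M_{\rm id}\Delta)p$ gives $\sqrt{\mathcal E}\le C|p|$. Hence $-\dot{\mathcal E}\ge\lambda\mathcal E/C$, and
$$-\frac{d}{dt}\sqrt{\mathcal E}\ge\lambda|p|/C\ge|\dot\Delta|/C' .$$
If $\mathcal E=0$ the flow is stationary. Otherwise, integrating proves both bounds as long as $|\Delta|\le2$. For small $\mathcal E(t_0)$, the second bound shows that $|\Delta|$ never reaches $2$. ∎

**Proof of Theorem 3.8.** The head $v_{\rm lp}$ fits the ID data at least as well as $v_\star$, so $2\mathcal E(0)\le\epsilon^2$. Apply Lemma A.6 with $t_0=0$. For all $t$, this gives
$$2\bar{\mathcal L}\le L_{\rm all}+\epsilon^2e^{-\lambda t/C},\qquad|\Delta|\le C\epsilon,\qquad|v-v_\star|\le C\epsilon .$$
Hence $|c_{\rm ood}-\iota v_\star|\le C\epsilon$, and so $\|c_{\rm ood}^\top H-y\|_{\rm ood}\le C\epsilon$. The case $t=0$ is the bound for LP. Theorem 3.3 transfers both bounds to the network. ∎

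### A.4 Feature distortion theorem

**Proof of Theorem 3.6.** Put $\mu=\lambda+\epsilon$ and $w=v_0-v_\star$. Let $v^\circ(t)=v_\star+e^{-\Gamma t}w$, the path of the head under LP with perfect features.

**Step 1: the head follows LP.** Let $m(t)=\sup_{s\le t}|\Delta(s)|$. While $m\le1$,
$$c_{\rm id}=\iota v+O(m),\qquad p=-\Sigma_{\rm id}\,\iota(v-v_\star)+O(m+\epsilon).$$
The last block gives $\dot v=-\Gamma(v-v_\star)+O(m+\epsilon)$. Since $\Gamma\succeq I/K$,
$$|v-v^\circ|\le C(m+\epsilon),\qquad|p|\le C(e^{-t/K}+m+\epsilon).$$
Integrating $|\dot\Delta|\le C\lambda|p|$ gives $m(t)\le C\lambda+C\lambda t\,(m(t)+\epsilon)$.

Let $t_1=K\log(1/\lambda)$. For small $\lambda_0$ we have $C\lambda t_1\le1/2$. Then $m(t_1)$, $\lambda\int_0^{t_1}|p|$ and $\sqrt{\mathcal E(t_1)}$ are all $O(\mu)$, and in particular $m(t_1)<1$. Lemma A.6 applies from $t_1$. So for all $t\ge0$,
$$|\Delta|+\lambda\int_0^\infty|p|=O(\mu),\qquad c_{\rm id}=\iota v^\circ+O(\mu),\qquad p=-\Sigma_{\rm id}\,\iota e^{-\Gamma t}w+O(\mu). \tag{A.9}$$
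Also $\mathcal E(t)\le Ce^{-\lambda t/C}$. With Theorem 3.3, this proves $\|f_{\theta(T)}-f_{\rm all}\|_{\rm id}=o(1)$.

**Step 2: the part of the update that is never undone.** Let $u_l=E_l^\top v_\star$. By (A.9),
$$u_l^\top\beta_l=v_\star^\top E_l(G_l^{\rm id})^\top v^\circ(t)+O(\mu).$$
The first term has mean $-\varphi_l(t)$, because $\operatorname{tr}(E_l(G_l^{\rm id})^\top)=0$. By (F2), its deviation from the mean has $L^1$ norm $O(\delta)$ at $t=0$. The time derivative of the deviation has $L^1$ norm $O(\delta e^{-t/K})$. So with high probability the deviation is $o(1)$ uniformly in $t\ge0$.

We also have $|\varphi_l(t)|\le Ce^{-t/K}$. Inserting these estimates and (A.9) into (A.5),
$$\Delta_l^\top u_l=\lambda\int_0^t(u_l^\top\beta_l)\,p_{l-1}\,ds=\lambda\int_0^t\varphi_l(s)\operatorname{Cov}_{\rm id}(h_{l-1},h_N)\,e^{-\Gamma s}w\,ds+O(\mu^2)+o(1).$$
The same integral over $[t,\infty)$ is at most $C|e^{-\Gamma t}w|\le C(|v-v_\star|+\mu)$. Hence
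$$\Delta_l^\top u_l=\lambda Q_{l-1}w+O(|v-v_\star|+\mu^2)+o(1).$$

**Step 3: comparing the two probes.** For either $P$ we have $c_P=\iota v+\Delta^\top M_P^\top c_P$ and $c_P=\iota v_\star+O(|v-v_\star|+\mu)$. So block $l-1$ of $c_P$ equals
$$\Delta_l^\top(G_l^P)^\top v_\star+O(|v-v_\star|+\mu^2).$$
Subtract $\kappa_l$ times the ID block from the OOD block, and note that $|\kappa_l|\le C$. The main term of the difference is $\Delta_l^\top u_l$. By Step 2,
$$|c_{\rm ood}-\iota v_\star-\lambda Qw|\le C\big(|c_{\rm id}-\iota v_\star|+\mu^2\big)+o(1). \tag{A.10}$$

By (F2), with high probability $\|(Qw)^\top H\|_{\rm ood}^2=(1+s_0^2)\mathcal D^2+o(1)$. By Assumption 3.4, $|c_{\rm id}-\iota v_\star|\le C(\|c_{\rm id}^\top H-y\|_{\rm id}+\epsilon)$. Also $\|y-v_\star^\top h_N\|_{\rm ood}\le\epsilon$. The triangle inequality now gives (3.2) for the predictors $c_P(t)^\top H$, at all $t\ge0$. Theorem 3.3 transfers it to the network for $t\le T$.

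**Step 4: the long horizon when $\epsilon=0$.** We rerun Section A.2 up to time $T'=\log^2k$, conditionally on $\Omega$. Constants may now depend on $\lambda$. By Step 1, the reduced flow stays in a ball of constant radius, and its residual is at most $Ce^{-t/C}$. Powers of $T'$ are absorbed by $\prec$, so only the two uses of Grönwall's inequality need a replacement.

In the coordinates $(v,\Delta/\sqrt\lambda)$, either flow is the gradient flow of a function $\frac12\|\Phi\|^2$, with $\Phi$ as in Lemma A.1. Its Hessian is bounded below by $-C\|\Phi\|$. Let $\bar\theta$ solve the flow equation up to an error $\xi(t)$, and let $e(t)$ be its distance from an exact solution. While $e\le1$,
$$\dot e\le C\big(\|\Phi(\bar\theta)\|+e\big)\,e+|\xi| .$$
If $\int_0^{T'}\|\Phi(\bar\theta)\|\le C$, it follows that
$$\sup_{t\le T'}e(t)\le C'\Big(e(0)+\int_0^{T'}|\xi|\Big), \tag{A.11}$$
provided the right side is less than $1/T'$.

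First apply (A.11) to the reduced flows at two points of $\Omega$ at distance $\varrho\le1/(CT'^2)$. The initial gap, the error $\xi$ and the additional residual are all $O(\varrho)$. So the flows stay within $CT'\varrho$ of each other. For larger $\varrho$ we use boundedness. Thus $v,\beta,p$ are $CT'^2$-Lipschitz on $\Omega$.

The set $\Omega$ is symmetric. An odd scalar Lipschitz function on it therefore extends to an odd function with the same constant: take any Lipschitz extension and antisymmetrize. Hence Lemma A.2 holds conditionally on $\Omega$, and so do Lemmas A.3–A.5.

Next apply (A.11) to the true loss, with $\bar\theta$ the reduced flow. Here $|\xi|\prec\delta$, and $\|\Phi(\bar\theta)\|$ exceeds $Ce^{-t/C}$ by $\prec\delta$. With high probability, both $\sup_{t\le T'}|\theta-\bar\theta|$ and $\mathcal L(\theta(T'))^{1/2}$ are at most $k^{\eta/4}\delta$. As before, the reduction holds on $[0,T']$.

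For $T'\le t\le k^{1-\eta}$, (A.4) gives $|\theta(t)-\theta(T')|\le Ck^{-\eta/4}$. By (A.7) at time $T'$, the square roots of both errors change by only $o(1)$ on this interval. So (3.2) persists. ∎

### A.5 The examples

**Proof of Proposition 3.7.** In each case $\Gamma$ is invertible, so $v_{\rm lp}=v_\star$. The residual then vanishes, and LP-FT does not move.

**(a)** The coordinates form independent chains $x_j,\tanh x_j,\tanh\tanh x_j,\dots$, and all are centered. The functions in a chain are linearly independent modulo constants. To see this, take the earliest term of a linear relation as a new variable. The relation extends to all of $\mathbb R$ by analyticity, and there its first term is unbounded while the others are bounded.

So, after permuting coordinates, each $\Sigma_P$ consists of fixed positive definite blocks. Each $G_l^P$ is diagonal with fixed positive entries. Assumptions 3.1 and 3.4 follow.

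Write diagonal matrices by their values on the unscaled and scaled halves. By monotonicity, $\Gamma=(\gamma_1,\gamma_2)$ with $\gamma_1<\gamma_2$, and $G_N^{\rm id}=(g_1,g_2)$ with $g_1>g_2>0$. Also $G_N^{\rm ood}=(g_1,g_1)$. So $E_N\ne0$, and the traceless matrix $E_NG_N^{\rm id}$ equals $(\nu,-\nu)$ with $\nu\ne0$. Thus
$$\varphi_N(t)=\tfrac\nu2\big(e^{-\gamma_1t}-e^{-\gamma_2t}\big),$$
which has a constant nonzero sign for $t>0$. The matrix $\operatorname{Cov}_{\rm id}(h_{N-1},h_N)$ is diagonal and positive. So $Q_{N-1}$ has fixed nonzero diagonal entries, and $\mathcal D>0$.

**(b)** Let $W_1=\tau I$, and let unit $j$ output $\tanh(\tau(x_j+o_j))$. Take $o_j=0$ on the first half and $o_j=1$ on the second. The OOD distribution sets the first half of $x$ to zero. The units are independent and bounded by one, so $\operatorname{Var}_{\rm ood}y\le1$.

Let $Z$ be a standard Gaussian with density $\psi$. As $\tau\to\infty$:

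- The blocks of $\Sigma_{\rm id}$ tend to the positive definite covariances of $(Z,\operatorname{sign}(Z+o_j))$. In particular $\Gamma\to(1,\gamma_2)$ with $0<\gamma_2<1$.
- By Gaussian integration by parts, $\tau G_1^{\rm id}=\operatorname{Cov}_{\rm id}(x,h_1)\to(2\psi(0),2\psi(1))$.
- $G_1^{\rm ood}\to(1,0)$.

Substitute $\tilde\Delta=\Delta/\tau$, $\tilde M_{\rm id}=\tau M_{\rm id}$ and $\tilde\lambda=\lambda/\tau^2$. This preserves the form of (3.1). The proof of (A.10) uses only norm bounds on the matrices and the lower bounds in Assumption 3.4. It therefore applies to $(\Sigma_{\rm id},\tilde M_{\rm id},M_{\rm ood})$, with constants independent of $\tau$ for large $\tau$. As in (a), the resulting $Q_0$ is diagonal, with entries bounded away from zero.

The input block of the original $c_{\rm ood}$ is $\Delta_1^\top G_1^{\rm ood}v$, which is $\tau$ times its rescaled counterpart. For small $\tilde\lambda$, at time $T$ we have $c_{\rm id}=\iota v_\star+o(1)$. By (A.10), the input block is then
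$$\tau\big(-\tilde\lambda Q_0v_\star+O(\tilde\lambda^2)\big)+o(1).$$
The second half of $x$ has unit OOD variance, and it carries $\frac12+o(1)$ of $|v_\star|^2$. Hence
$$\|c_{\rm ood}^\top H-y\|_{\rm ood}\ge\tau\big(\tilde\lambda/C-C\tilde\lambda^2\big)-o(1).$$
Fix a small $\tilde\lambda$, and then a large $\tau$. Neither depends on $k$, so Theorem 3.3 applies with a large enough $K$ and gives the claim.

**(c)** Let $r_j\in[\sqrt\gamma,1]$ be the row norms of $W_1\Pi_S$. Let $\Xi\succeq\gamma I$ be the ID correlation matrix of $z_1$. Let $\hat\sigma_i(r)$ be the coefficients of $\sigma(r\,\cdot)$ in the orthonormal Hermite basis, and put $U_i=\operatorname{diag}_j\hat\sigma_i(r_j)$.

The part of $h_1$ of degree at least two is uncorrelated with $x$. Its covariance is $\sum_{i\ge2}U_i\,\Xi^{\circ i}\,U_i$, where $\Xi^{\circ i}$ is the entrywise power. By the Schur product theorem, $\Xi^{\circ i}\succeq\gamma I$. Since $\sigma$ is not affine, $\sum_{i\ge2}\hat\sigma_i(r)^2\ge1/C$ on the compact range of $r$. Hence for $c_0\in S$,
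$$\|c_0^\top x+u^\top h_1\|_{\rm id}^2\ge|c_0+\Pi_SW_1^\top G_1^{\rm id}u|^2+|u|^2/C\ge(|c_0|^2+|u|^2)/C' .$$
The gates $\mathbb E\sigma'(r_jZ)$ are bounded below, so Assumption 3.4 holds.

The gates are also Lipschitz in $r_j$. Therefore $G_1^{\rm ood}=\mathbb E\sigma'(Z)\,I=\kappa G_1^{\rm id}+O(k^{-1/4})$ in operator norm, for some $\kappa\le C$. We have $c_P=(\Delta_1^\top G_1^Pv,\;v)$, and $|\Delta|\,|v|=O(T)$ by (A.4). So
$$|c_{\rm ood}-\iota v_\star|\le C\,|c_{\rm id}-\iota v_\star|+o(1).$$
Assumption 3.4 and Theorem 3.3 turn this into $L_{\rm ood}\le CL_{\rm id}+o(1)$. The last claim follows from Theorem 3.6. ∎
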